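# On Fictitious Play without Exploration in Zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-timescale fictitious play with player-dependent learning rates in zero-sum stochastic games, without assuming that every state is visited infinitely often. For deterministic step sizes, we characterize the transition kernels on which the beliefs are guaranteed to become self-confirming. On every other kernel, even optimistic players can remain wrong forever. We then show that independence of the learning rates can replace exploration. If optimistic players draw suitable random step sizes independently, with the same means as before, they almost surely learn the value and equilibrium strategies at every state they keep visiting. This holds for every kernel, although the players only ever take exact best responses.

## 1. Introduction

Fictitious play models players who respond greedily to what they have observed. Sayin et al. (2022) combined it with a slow $Q$-function update and proved convergence in two-player zero-sum stochastic games. Sayin and Cetiner (2022) allowed player-dependent learning rates, under a bound on the discount factor. Both results assume that every state is visited infinitely often. This is an assumption about the outcome of learning, since the greedy actions determine which states are reached. Sayin and Cetiner suggest that without it the beliefs may approach a self-confirming equilibrium, and leave this open.

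Related results for best-response dynamics secure the visits through irreducibility conditions, smoothed responses, or both (Baudin and Laraki, 2022; Arslantas et al., 2023; Chen et al., 2023). For a single agent, optimistic initial values make such devices unnecessary (Barto et al., 1995). In games, optimism has been combined with minimax computations (Brafman and Tennenholtz, 2002) or with randomized no-regret algorithms (Bai et al., 2020). The closest guarantee we know for uncoupled learning on arbitrary kernels is the path convergence of Cai et al. (2023), which controls the time average of the equilibrium gap at the visited states. Their algorithm needs only bandit feedback and has a rate, but it uses entropy regularization and gives every action positive probability.

In this paper, we ask when fictitious play does its own exploration, and whether the players' learning rates can do it for them. We give two answers, both under the discount bound of Sayin and Cetiner.

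- With deterministic step sizes, the beliefs are guaranteed to become self-confirming *if and only if* the kernel has a combinatorial property that we call rectangularity. Without it, optimistic players can converge to wrong values, and pessimistic players can fail to converge at all.
- With independently drawn step sizes of the same means, optimistic players learn an equilibrium along the path of play on *every* kernel. The convergence is almost sure, and it holds at every recurrent state, however rarely that state is visited. A version holds for players who know neither the payoffs nor the kernel.

The obstacle is that a belief treats the two players' actions as independent, while their realized actions can be correlated. Both players can then count on an action profile that never occurs. Shared random step sizes do not remove this obstacle, but independent ones do.

We emphasize that the second result does not follow from known regret bounds for sampled fictitious play. Keeping a random subset of past observations gives no regret against an oblivious opponent, but can give linear regret against an adaptive one (Li and Tewari, 2018). We instead use the fact that one-player updates almost preserve volume, as in alternating gradient dynamics (Bailey et al., 2020). We combine this with the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

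Section 2 describes the dynamics and Section 3 states the results. Sections 4 and 5 prove them. Section 6 gives two examples, and Section 7 concludes. Appendices A–D prove the technical lemmas.

## 2. Independent Learning without Exploration

Consider a stochastic game $\langle S,A,r^1,r^2,p,\gamma\rangle$ with finite $S$ and $A=A^1\times A^2$, stage payoffs $r^1=-r^2$, and $\gamma\in(0,1)$. Write $(Pv)(s,a)=\sum_{s'}p(s'|s,a)v(s')$, and extend payoffs multilinearly to mixed actions. By Shapley (1953), there are unique $v_*^i$ and $Q_*^i=r^i+\gamma Pv_*^i$ such that $v_*^i(s)$ is player $i$'s minimax value in $Q_*^i(s,\cdot)$. Moreover, $v_*^1=-v_*^2$. A *stationary equilibrium* plays a saddle point of these matrix games at every state.

At stage $k$, player $i$ has beliefs $\pi_k^{-i}$ about her opponent's strategy and $Q_k^i$ about her $Q$-function. Her value estimate and her target are

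$$v_k^i(s)=\max_{a^i\in A^i}Q_k^i\big(s,a^i,\pi_k^{-i}(s)\big),\qquad y_k^i=r^i+\gamma Pv_k^i.\tag{1}$$

At the current state $s=s_k$, she plays a maximizer $a_k^i$ in (1), breaking ties by a fixed order. Let $c=c_k(s)$ be the number of earlier visits to $s$. She updates

$$\begin{aligned}\pi_{k+1}^{-i}(s)&=\pi_k^{-i}(s)+\hat\alpha_c^i(s)\big(a_k^{-i}-\pi_k^{-i}(s)\big),\\ Q_{k+1}^i(s,a)&=Q_k^i(s,a)+\hat\beta_c^i(s)\big(y_k^i(s,a)-Q_k^i(s,a)\big),\quad a\in A,\end{aligned}\tag{2}$$

and leaves the other states unchanged. *Deterministic step sizes* $\hat\alpha_c^i(s)=\alpha_c^i$ and $\hat\beta_c^i(s)=\beta_c^i$ give the dynamics of Sayin and Cetiner (2022).

Let $R$ be the random set of states visited infinitely often. Then $s_k\in R$ for all large $k$, and the beliefs outside $R$ are eventually constant. A bar denotes a sum over players, as in $\bar v=v^1+v^2$. The following definition adapts the notion of Fudenberg and Levine (1993).

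**Definition 1 (Self-confirming Beliefs).** Beliefs $(\pi,Q)$, with values $v^i$ given by (1), are *self-confirming on $R$* if, for every $s\in R$ and $i=1,2$:

- $\pi^i(s)$ is a best response to $\pi^{-i}(s)$ in $Q^i(s,\cdot)$;
- every $a$ in the support of $\pi^1(s)\otimes\pi^2(s)$ satisfies $p(R|s,a)=1$ and $Q^i(s,a)=(r^i+\gamma Pv^i)(s,a)$.

The dynamics *settles* if every limit point of $(\pi_k,Q_k)$ is self-confirming on $R$.

For self-confirming beliefs, $v^i$ is the true discounted payoff of $\pi$ on $R$. In particular, $\bar v=0$ on $R$.

**Definition 2 (Optimism).** The initial beliefs are *optimistic* if $Q_0^i\ge Q_*^i$ for $i=1,2$ and $\bar Q_0>0$, entrywise.

Any positive constant $Q_0^i\ge\max|r^i|/(1-\gamma)$ qualifies, so a bound on the payoffs is all that the players need.

## 3. Convergence Results

We keep the step-size conditions of Sayin and Cetiner (2022) and make no assumption about visits.

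**Assumption 3 (Step Sizes).** The sequences $\alpha_c^i,\beta_c^i\in(0,1)$ vanish, are not summable, and satisfy $\beta_c^i/\alpha_c^i\to0$. The ratios $\alpha_c^1/\alpha_c^2$ and $\beta_c^1/\beta_c^2$ have positive finite limits. We denote these limits, inverted if they exceed $1$, by $d_\alpha$ and $d_\beta$.

An *end component* (de Alfaro, 1997) consists of a nonempty set $X\subseteq S$ and nonempty sets $F(s)\subseteq A$, $s\in X$, with two properties. First, $p(X|s,a)=1$ for $a\in F(s)$. Second, the transitions possible under these profiles make $X$ strongly connected.

**Definition 4 (Rectangular Kernel).** The kernel $p$ is *rectangular* if $p(X|s,a^1,b^2)=1$ for every end component $(X,F)$, every $s\in X$, and all $a,b\in F(s)$.

This property depends only on the supports of $p$. It holds for irreducible games, where $X=S$. It also holds, with no connectivity assumption, if at each state one player controls the transition, or if transitions are additive in the two actions.

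**Theorem 5 (Deterministic Step Sizes).**

*(a) Let $p$ be rectangular. Under Assumption 3 and $\gamma<d_\alpha d_\beta$, the dynamics settles almost surely, for all zero-sum payoffs and all initial conditions.*

*(b) Let $p$ be non-rectangular and $\delta\in(0,1)$. Let $\alpha_c^i$ and $\beta_c^i$ be positive multiples of $(c+c_0)^{-e_\alpha}$ and $(c+c_0)^{-e_\beta}$, where $0<e_\alpha<e_\beta<1$ and $c_0$ is sufficiently large. For every sufficiently small $\gamma>0$, there are zero-sum payoffs, an initial state $s^\circ$, and optimistic initial beliefs with the following property. With probability at least $1-\delta$, we have $s^\circ\in R$, and $v_k^1(s^\circ)$ and $v_k^2(s^\circ)$ converge to the same positive number. On this event, the dynamics does not settle.*

Thus equal rates and a small discount factor do not compensate for a non-rectangular kernel. The failure is not due to tie-breaking, since every best response taken in (b) is unique.

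A player can also learn slowly by revising her beliefs rarely. We now implement the same mean step sizes in this way.

**Assumption 6 (Independent Draws).** For every $(i,s,c)$,

$$\hat\alpha_c^i(s)=\xi\,\omega\,\alpha_c^i/\theta_c^i,\qquad \hat\beta_c^i(s)=\zeta\,\beta_c^i/\phi_c^i,$$

where $\xi\sim\mathrm{Bernoulli}(\theta_c^i)$, $\zeta\sim\mathrm{Bernoulli}(\phi_c^i)$ and $\omega\sim\mathrm{Uniform}[0,2]$. All these variables are independent of one another and of the transition draws. The parameters satisfy $2\alpha_c^i<\theta_c^i$ and $\beta_c^i<\phi_c^i$, and:

- (a) $\theta_c^i\to0$, $\phi_c^i/\theta_c^i\to0$, and $\theta_c^1/\theta_c^2$ is bounded away from $0$ and $\infty$;
- (b) $\alpha_c^1/\theta_c^1$ is nonincreasing, $\sum_c(\alpha_c^i)^2/\theta_c^i<\infty$, and $\sum_c(\beta_c^i)^2/\phi_c^i<\infty$.

For example, take $\alpha,\beta,\theta,\phi$ proportional to the powers $-0.7,-0.9,-0.1,-0.2$ of $c+c_0$, with $c_0$ large. These mean step sizes are among those that fail in Theorem 5(b).

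**Theorem 7 (Independent Step Sizes).** *Suppose that Assumptions 3 and 6 hold, $\gamma<d_\alpha d_\beta$, and the initial beliefs are optimistic. Then the dynamics settles almost surely in every zero-sum stochastic game.*

If the players' mean step sizes are asymptotically equal, every $\gamma<1$ is covered. Optimism also turns self-confirming beliefs into equilibrium beliefs.

**Corollary 8 (Equilibrium along the Path).** *Consider optimistic initial beliefs in the setting of Theorem 5(a) or Theorem 7. Almost surely, $v_k^i(s)\to v_*^i(s)$ for all $s\in R$, and every limit point of $\pi_k$ agrees on $R$ with a stationary equilibrium that never leaves $R$. In particular, if every stationary equilibrium induces an irreducible chain, then $R=S$ almost surely.*

The limiting strategies are therefore optimal even against deviations that lead to states the players have never seen. In the last case of the corollary, infinitely many visits to every state become a conclusion.

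The players need not know the model either. Suppose that they know only a number $H>0$ with $\max|r^i|\le(1-\gamma)H$, and that they observe states, actions and their own payoffs. Let $n$ count the earlier plays of $(s,a)$, and let $\hat P_k$ be the empirical transition operator. They start from $Q_0^i\equiv H$ and use the target $H$ when $n=0$. Otherwise, they add a confidence bonus as in Strehl and Littman (2008):

$$y_k^i(s,a)=\min\big\{H,\ (r^i+\gamma\hat P_kv_k^i)(s,a)+H|S|t_n\big\},\qquad t_n=\sqrt{\frac{\log(4|S|^2|A|n^2/\delta)}{2n}}.\tag{3}$$

**Corollary 9 (Unknown Model).** *Let $\delta\in(0,1)$. With the targets (3), under Assumptions 3 and 6 and $\gamma<d_\alpha d_\beta$, the conclusions of Theorem 7 and Corollary 8 hold with probability at least $1-\delta$.*

## 4. Proof of the Characterization - Theorem 5

All $Q$-beliefs and targets are bounded in absolute value by a constant $B$. We generate the transitions from an i.i.d. list of next states for each $(s,a)$.

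For $s\in R$, let $F(s)$ be the set of profiles played infinitely often at $s$. Almost surely, $(R,F)$ is an end component. Indeed, every possible successor of such a pair occurs infinitely often, and the path eventually uses only such pairs. When a state $s$ is fixed, a subscript $c$ on a belief refers to the visit with $c_k(s)=c$.

Call a sequence $\epsilon_c$ *negligible for $\alpha$* if the solutions of $x_{c+1}=(1-\alpha_c)x_c+\epsilon_c$ tend to zero. Negligible sequences form a vector space, which contains:

- every sequence that is $o(\alpha_c)$;
- every sequence dominated in absolute value by a negligible one;
- every sequence with a convergent series, as one sees by adding the tail $\sum_{l\ge c}\epsilon_l$ to $x_c$.

The next two lemmas isolate the weighted-sum arguments of Sayin and Cetiner (2022). They are proved in Appendices A and B.

**Lemma 10.** *Let bounded sequences satisfy $x_{c+1}^i=(1-\alpha_c^i)x_c^i+\alpha_c^iu_c^i+\epsilon_c^i$, where $\epsilon^i$ is negligible for $\alpha^i$ and $\liminf_c x_c^i\ge0$. Then $\limsup_c\bar x_c\le d_\alpha^{-1}\limsup_c\bar u_c$. The same holds with $\beta$ in place of $\alpha$.*

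**Lemma 11.** *Consider deterministic step sizes and $s\in R$. Let $F^i(s)$ be the projection of $F(s)$ on $A^i$. If $\liminf_kv_k^i(s)\ge w^i$ for numbers with $w^1+w^2=0$, then*

$$\limsup_k\bar v_k(s)\le d_\alpha^{-1}\limsup_k\max_{a\in F^1(s)\times F^2(s)}\bar Q_k(s,a).$$

### Part (a)

By rectangularity, the action sets $F^i(s)$ define a zero-sum stochastic game on $R$. Let $w^i$ and $W^i$ be its value and its $Q$-function.

Put $m=\min_{s\in R}\liminf_k(v_k^i(s)-w^i(s))$. By (2), $\liminf_k(Q_k^i-W^i)\ge\gamma m$ on the profiles of this game. Since $\pi_k^{-i}(s)$ concentrates on $F^{-i}(s)$, (1) gives $m\ge\gamma m$. Hence $m\ge0$, for each player.

Put $M=\max_{s\in R}\limsup_k\bar v_k(s)\ge0$. Lemma 10, applied to $Q^i-W^i$, gives $\limsup_k\bar Q_k(s,a)\le\gamma M/d_\beta$ on $F^1(s)\times F^2(s)$. Lemma 11 then gives $M\le\gamma M/(d_\alpha d_\beta)$, so $M=0$. Therefore $v_k^i\to w^i$ on $R$, and $Q_k^i\to W^i$ on these profiles.

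At any limit point and any $s\in R$, the profile $\pi(s)$ is supported on $F^1(s)\times F^2(s)$. This gives the second condition of Definition 1. The two inequalities $v^i(s)\ge Q^i(s,\pi(s))$ sum to $0\ge0$, so both are equalities. This gives the first condition. $\blacksquare$

### Part (b)

We embed the miscoordination cycle of Fudenberg and Kreps (1993) in the given kernel. Take $c_0$ so large that, for all $c$ and $i$, the step sizes are below $1$ and

$$0\le\alpha_c^i-\alpha_{c+1}^i\le\alpha_c^i\min\{\alpha_c^i,\beta_c^i\}/9.\tag{4}$$

**The prescribed play.** Choose an end component, a state $s^\circ$, and profiles $a,b$ that violate Definition 4. They differ in both coordinates, so we can label the actions by $\pm1$ with $a=(+,-)$ and $b=(-,+)$. At every other state $s$ of the component, choose one of its profiles, $f(s)$, that moves closer to $s^\circ$ with positive probability. Call the two signs at $s^\circ$ and the actions $f^i(s)$ elsewhere *prescribed*.

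The prescribed play starts at $s^\circ$, alternates $a,b$ there, and uses $f$ elsewhere. Let $T$ be the set of states it can reach. Then $\varepsilon:=1-p(T|s^\circ,+,+)>0$.

Successive pairs of excursions from $s^\circ$ are i.i.d. with finite mean length. Every state of $T$ therefore has a positive limiting frequency. Hence there is $C\ge1$, independent of $\gamma$, such that with probability at least $1-\delta$ the prescribed play satisfies

$$\alpha^i_{c_k(s')}\le C\alpha^i_{c_k(s)}\quad\text{for all }k,\ i\text{ and }s,s'\in T.\tag{5}$$

Put $\kappa=\varepsilon/64$ and let $\gamma\le\kappa/(4C)$.

**Payoffs and initial $Q$-beliefs.** Let $\tau$ be the exit time from $T$ when the players use independent uniform signs at $s^\circ$ and $f$ elsewhere. Put $u(s)=\mathbb E_s[\gamma^{\tau-1}]$ and $g=\gamma Pu$. Then $u=1/\gamma$ outside $T$, $0<u\le1$ on $T$, and $0<g\le1$. Also $g(s,f(s))=u(s)$. For signs $x,y$, we can write

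$$g(s^\circ,x,y)=u(s^\circ)+g_1x+g_2y+\Delta xy,\qquad |g_1|,|g_2|,|\Delta|\le\tfrac12.$$

Since $g(s^\circ,+,+)\ge\varepsilon$ and $g(s^\circ,a),g(s^\circ,b)\le\gamma$, we have $\Delta\ge(\varepsilon-2\gamma)/4\ge\varepsilon/8$.

Set $r^1(s^\circ,x,y)=-g_1x+g_2y$. At any state of $T$, a player who alone takes a non-prescribed action pays $4$. All remaining payoffs are zero. Let $Q_0^i=r^i+g$ on $T$ and $Q_0^i=1/\gamma$ elsewhere. Then

$$Q_0^1(s^\circ,x,y)=u(s^\circ)+2g_2y+\Delta xy,\qquad Q_0^2(s^\circ,x,y)=u(s^\circ)+2g_1x+\Delta xy.\tag{6}$$

Against a prescribed action, $Q_0^i$ is at least $-1$ for prescribed actions and at most $-3$ for the others.

In the matrix game $(r^i+\gamma Pu)(s,\cdot)$, the opponent can hold player $i$ to $u(s)$. He uses uniform signs at $s^\circ$, $f^{-i}(s)$ elsewhere in $T$, and any action outside $T$. Monotonicity and contraction of Shapley's operator give $v_*^i\le u$. Thus $Q_*^i\le r^i+g\le Q_0^i$. Since $\bar Q_0>0$, the beliefs are optimistic.

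**Strategy beliefs.** On $T$, support the initial strategy beliefs on the prescribed actions. At $s^\circ$, let player 1's belief have mean $z_0^1$ and player 2's belief have mean $-z_0^2$, where $z_0^i=\alpha_0^i/(2-\alpha_0^i)$. After $c$ visits under the prescribed play, these means are $(-1)^cz_c^1$ and $-(-1)^cz_c^2$, where

$$z_{c+1}^i=\alpha_c^i-(1-\alpha_c^i)z_c^i.$$

Drop the index $i$ and put $D_c=|z_c-\alpha_c/(2-\alpha_c)|$. Then $D_0=0$ and $D_{c+1}\le(1-\alpha_c)D_c+2(\alpha_c-\alpha_{c+1})$. By (4) and induction, $D_c\le\alpha_c/4$. Therefore

$$\alpha_c^i/4\le z_c^i\le5\alpha_c^i/4.\tag{7}$$

**Induction.** On the event (5), we claim that the players follow the prescribed play and that

$$|Q_k^i(s,\cdot)-Q_0^i(s,\cdot)|\le\kappa\alpha^i_{c_k(s)}\quad\text{for all }s\in T.\tag{8}$$

Suppose that (8) holds at stage $k$ and that earlier play was as prescribed. Non-prescribed actions are then strictly inferior. By (6)–(8), the sign that is due at $s^\circ$ beats the other sign by at least $2\Delta z_c^i-2\kappa\alpha_c^i\ge\varepsilon\alpha_c^i/32$. So stage $k$ is played as prescribed.

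The same bounds give $|v_k^i(s')-u(s')|\le2\alpha^i_{c_k(s')}$ on $T$, while $v_k^i=u$ outside $T$. By (5), the target at the current state is within $2\gamma C\alpha_c^i\le\kappa\alpha_c^i/2$ of $Q_0^i$. The new error is at most $(1-\beta_c^i/2)\kappa\alpha_c^i$, which is at most $\kappa\alpha_{c+1}^i$ by (4). This proves the claim.

It follows that $v_k^i(s^\circ)\to u(s^\circ)>0$ for both players. Self-confirming beliefs would require $\bar v(s^\circ)=0$. $\blacksquare$

## 5. Proof of the Convergence Result - Theorem 7

Lemma 11 involves the whole rectangle $F^1(s)\times F^2(s)$, including profiles that are never played. We show that independent draws allow us to replace it by $F(s)$.

Suppose that player $i$ has payoff matrix $G$ and belief $\pi$, that $a^i$ is her best response, and that she updates toward $a^{-i}$ with step $\eta$. Define her *overshoot* by

$$o=\max_bG\big(b,(1-\eta)\pi+\eta a^{-i}\big)-(1-\eta)\max_bG(b,\pi)-\eta G(a).$$

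If $b^i$ is her new best response, then

$$0\le o\le\eta\big(G(b^i,a^{-i})-G(a)\big).\tag{9}$$

The lower bound follows by trying $a^i$ in the first maximum. The upper bound follows by trying $b^i$ in the second. Overshoots account for the gap between expected and realized payoffs studied by Monderer et al. (1997).

The following lemma bounds them for fixed matrices, which need not be zero-sum. The bound must be uniform in the matrices and in the initial beliefs, because both are produced by earlier play. The proof is in Appendix C.

**Lemma 12.** *Fix $G^1,G^2:A\to[-B,B]$ and any initial strategy beliefs. Consider finitely many rounds of best-response play, with ties broken by a fixed order and with independent draws across rounds. In round $c$, only player $i$ updates with probability $q_c^i$, and nobody updates with the remaining probability $q_c^0\ge1/2$. The step of an updating player lies in $[0,C\lambda]$ and has density at most $C/\lambda$. Suppose that $\sum_c(q_c^1+q_c^2)\le L$, where $L\ge2$ and $2CL\lambda\le1$.*

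*Then each player's expected total overshoot is at most $C'\lambda\sqrt{L\log L}$, where $C'$ depends only on $B$, $C$ and $|A^1|+|A^2|$.*

Return to (2) and fix $s$. Let $o_c^i$ be the overshoot at visit $c$, computed with the matrix $Q_c^i(s,\cdot)$. The next lemma is proved in Appendix D.

**Lemma 13.** *Under Assumptions 3 and 6, almost surely on $\{s\in R\}$, the sequence $o_c^i$ is negligible for $\alpha^i$.*

We use only two facts about the targets. They are uniformly bounded functions of the history. Also, on the sample path considered,

$$y_k^i-(r^i+\gamma Pv_k^i)\ \text{ is nonnegative, and tends to }0\text{ at each }(s,a)\text{ with }s\in R,\ a\in F(s).\tag{10}$$

**Optimism persists.** If $Q_k^i\ge Q_*^i$, then $v_k^i\ge v_*^i$, and so $y_k^i\ge Q_*^i$. All step sizes are below $1$, so induction gives

$$Q_k^i\ge Q_*^i,\qquad v_k^i\ge v_*^i,\qquad \bar v_k(s)\ge\min_a\bar Q_k(s,a)>0\quad\text{for all }k,s.\tag{11}$$

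**The sum of the values vanishes.** Put $M=\max_{s\in R}\limsup_k\bar v_k(s)$ and fix $s\in R$. By Assumption 6(b), multiplying $\hat\alpha_c^i-\alpha_c^i$ or $\hat\beta_c^i-\beta_c^i$ by a bounded function of the past gives martingale differences with summable variances. Their series converge almost surely.

Hence the $Q$-update is an average of the targets with steps $\beta_c^i$, up to a negligible error. Lemma 10, applied to $Q^i-Q_*^i$, gives

$$\limsup_k\bar Q_k(s,a)\le\gamma M/d_\beta\quad\text{for }a\in F(s).\tag{12}$$

By the definition of the overshoot,

$$v_{c+1}^i(s)=(1-\alpha_c^i)v_c^i(s)+\alpha_c^iQ_c^i(s,a_c)+\epsilon_c^i.\tag{13}$$

Here $\epsilon_c^i$ is the sum of three terms: $o_c^i$, the martingale difference $(\hat\alpha_c^i-\alpha_c^i)(Q_c^i(s,a_c)-v_c^i(s))$, and a term bounded by $2B\hat\beta_c^i$. All three are negligible for $\alpha^i$. For the last one, write $\hat\beta_c^i=\beta_c^i+(\hat\beta_c^i-\beta_c^i)$.

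Both players' recursions (13) contain the same realized profile $a_c$, which eventually lies in $F(s)$. Lemma 10, applied to $v^i-v_*^i$, and (12) give $M\le\gamma M/(d_\alpha d_\beta)$. Thus $M=0$, and (11) gives $v_k^i\to v_*^i$ on $R$. This squeezing of two optimistic estimates along the realized play is in the spirit of Bai et al. (2020).

**The limit points are self-confirming.** Let $(\pi,Q)$ be a limit point and $s\in R$. Then

$$0=\bar v(s)\ge\bar Q(s,\pi(s))\ge0.$$

So both strategies are best responses. Also, every $a$ in the support of $\pi(s)$ satisfies $\bar Q(s,a)=0$, and hence $Q^i(s,a)=Q_*^i(s,a)$.

The values converge at every state, so (10) and the averaged $Q$-update give $\bar Q(s,a)\ge\gamma(P\bar v)(s,a)$. Outside $R$, the values stop changing after finitely many stages, so $\bar v>0$ there by (11). Therefore $p(R|s,a)=1$ on the support of $\pi(s)$. Since $v^i=v_*^i$ on $R$, we also get $Q^i=r^i+\gamma Pv^i$ on this support. $\blacksquare$

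**Proof of Corollary 8.** The inequalities (11) hold for both kinds of step sizes. At a self-confirming limit point, $\bar v=0$ on $R$, so $v^i=v_*^i$ there. Hence, for $s\in R$,

$$\max_{a^i}Q_*^i(s,a^i,\pi^{-i}(s))\le v^i(s)=v_*^i(s),$$

so $\pi(s)$ is a saddle point. Complete $\pi$ by saddle points outside $R$. The result is a stationary equilibrium under which $R$ is closed. $\blacksquare$

**Proof of Corollary 9.** All $Q$-beliefs and targets lie in $[-H,H]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every empirical transition probability based on $n$ samples is within $t_n$ of the true one, for all $n$. On this event, the difference in (10) is nonnegative, and it is at most $2H|S|t_n$ when $n\ge1$. So (10) holds, and the preceding proofs apply. $\blacksquare$

## 6. Illustrative Examples

Both examples work for every $\gamma\in(0,1)$, and play starts at $s$.

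**Shared randomness is not enough.** There are three states $s,s_+,s_-$, and the actions are $\pm1$. At $s$, payoffs are zero. A mismatch stays at $s$, and the profile $(x,x)$ leads to $s_x$. State $s_x$ pays $x$ to player 1 and returns to $s$. Then $v_*^i(s)=0$. In the game $Q_*(s,\cdot)$, action $+$ is strictly dominant for player 1 and action $-$ for player 2.

Let $Q_0^i$ equal $2$ at $s_\pm$. At $s$, let it equal $2\gamma$ on matches and $\gamma$ on mismatches. These beliefs are optimistic. While play stays at $s$, the match entries remain $2\gamma$, and each player's two mismatch entries remain equal and lie in $[0,2\gamma)$. Each player therefore plays the sign of the mean of her belief, and $v_k^i(s)\ge\gamma$.

Suppose that both players use the same step $\hat\alpha_k$, either deterministic or a shared draw of the form in Assumption 6. Start their beliefs at opposite means $\pm m_0$. As long as $m_k\ne0$, the means remain opposite, the players mismatch, and

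$$m_{k+1}=(1-\hat\alpha_k)m_k-\hat\alpha_k\operatorname{sgn}(m_k).$$

For a given sequence of steps, only countably many $m_0$ ever reach zero. Thus, for almost every $m_0$, the players almost surely never match, and $m_k\to0$. The limiting beliefs put probability $1/2$ on a strictly dominated action. With independent draws, Corollary 8 gives convergence to the equilibrium $(+,-)$ instead.

**Without optimism, the beliefs need not converge.** We hide the cycle of Shapley (1964) in a zero-sum game. Take any deterministic step sizes satisfying Assumption 3. At $s$, the players play rock-paper-scissors with payoffs $0,\pm1$. A draw leads to $s'$ with probability $\varepsilon$, and otherwise play stays at $s$. State $s'$ pays zero and returns to $s$. Put $U=2/(1-\gamma)$, and choose $\varepsilon>0$ with

$$\varepsilon U\le\tfrac12,\qquad \varepsilon U\sup_{i,c}\beta_c^i/\alpha_c^i\le\tfrac18.$$

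Let $Q_0^i(s',\cdot)=-2/(\gamma\varepsilon)$ and $Q_0^i(s,\cdot)=r^i-2\,\mathbb I_{\rm draw}$. Choose strategy beliefs for which the first stage is not a draw. Until a draw occurs,

$$Q_k^i(s,\cdot)=\gamma u_k^i+G_k^i,\qquad G_k^i=r^i-(2+\gamma\varepsilon u_k^i)\,\mathbb I_{\rm draw},$$

where $u_0^i=0$ and $u_{k+1}^i=u_k^i+\beta_k^i(v_k^i(s)-u_k^i)$. Both $|u_k^i|$ and $|v_k^i(s)|$ are at most $U$. So the draw entry of $G_k^i$ is at most $-3/2$, and it changes by at most $\alpha_k^i/4$ per stage.

An action that does worse than the current one against $a_k^{-i}$ does so by at least $1/2$. It therefore trails by at least $\alpha_k^i/4$ at the next stage. Hence the winner repeats her action, the loser does not copy it, and no draw ever occurs.

Suppose that $\pi_k(s)\to\pi$. Then $v_k^i(s)$ is a fixed $\gamma$-contraction of $u_k^i$ up to $o(1)$, so $u_k^i$ converges. Thus $G_k\to G$, and $\pi$ is an equilibrium of $G$. Its supports must intersect, since otherwise one player is pure and loses to the other's unique best response. Hence $\bar G(\pi)<0$.

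Put $h_k^i=v_k^i(s)-\gamma u_k^i$, so that $\bar h_k\to\bar G(\pi)$. By (9),

$$h_{k+1}^i\ge h_k^i+\alpha_k^i\big(r^i(s,a_k)-h_k^i\big)-O(\beta_k^i).$$

With $d=\lim\alpha_k^1/\alpha_k^2$, the bounded sequence $h_k^1+dh_k^2$ has increments at least $\alpha_k^1(-\bar G(\pi)-o(1))$. This contradicts $\sum_k\alpha_k^1=\infty$. So the strategy beliefs do not converge.

## 7. Conclusion

Deterministic two-timescale fictitious play is guaranteed to settle without exploration exactly on rectangular kernels. For optimistic players, independently drawn step sizes remove every condition on the kernel, while all actions remain exact best responses.

Several questions remain. We have not tried to improve the inherited bound $\gamma<d_\alpha d_\beta$, and we give no rate. Our proof needs vanishing revision probabilities and still rarer $Q$-updates, so it does not cover i.i.d. multiplicative noise on the step sizes. Finally, the optimistic counterexamples use tuned payoffs and beliefs, and we do not know whether such failures occur on an open set.

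## Appendix A. Proof of Lemma 10

Removing $\epsilon^i$ changes $x_c^i$ by $o(1)$, so we may assume $\epsilon^i=0$. By symmetry, let $\alpha_c^1/\alpha_c^2\to d=d_\alpha$, and put $\Gamma_c=x_c^1+dx_c^2$. Since $\liminf x_c^i\ge0$, we have $d\bar x_c-o(1)\le\Gamma_c\le\bar x_c+o(1)$. Therefore

$$\Gamma_{c+1}-\Gamma_c=\alpha_c^1\big(\bar u_c-\bar x_c+o(1)\big)\le\alpha_c^1\big(\bar u_c-\Gamma_c+o(1)\big).$$

Since $\sum_c\alpha_c^1=\infty$, we get $d\limsup\bar x_c\le\limsup\Gamma_c\le\limsup\bar u_c$. $\blacksquare$

## Appendix B. Proof of Lemma 11

Drop $s$, and let $N$ be the limit superior on the right-hand side. By symmetry, let $\alpha_c^1/\alpha_c^2\to d=d_\alpha$. Eventually $a_c^i\in F^i$, so the maximum in (1) can be restricted to $F^i$. With steps $\alpha_c^2$, the updates are then an Euler scheme, with $o(1)$ errors, for

$$\dot\pi^2=d(\sigma^2-\pi^2),\qquad\dot\pi^1=\sigma^1-\pi^1,\qquad\dot Q=0,\qquad\sigma^i\in\operatorname*{argmax}_{\Delta(F^i)}Q^i(\cdot,\pi^{-i}).$$

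This inclusion has a closed graph, nonempty compact convex values, and linear growth. For a bounded scheme of this kind, the time shifts of the affine interpolation are relatively compact under locally uniform convergence. Their limit points, as the shift tends to infinity, solve the inclusion (Benaïm et al., 2005, Proposition 1.3 and Theorems 4.1–4.2).

Along such a limit, $v^i\ge w^i$, and $\bar Q\le N$ on $F^1\times F^2$. As in Harris (1998), the nonnegative function $t'\mapsto v^i(t')-Q^i(\sigma^i(t),\pi^{-i}(t'))$ vanishes at $t'=t$. For almost every $t$, its derivative there is zero, which gives

$$\dot v^1=d\big(Q^1(\sigma)-v^1\big),\qquad\dot v^2=Q^2(\sigma)-v^2.$$

The function $\Gamma=(v^1-w^1)+d(v^2-w^2)$ satisfies $d\bar v\le\Gamma\le\bar v$, and hence $\dot\Gamma\le d(N-\Gamma)$. Thus $\Gamma(t)\le N+O(e^{-dt})$, uniformly over these limits.

Take times at which the discrete $\Gamma$ approaches its limit superior, and start the shifts $t$ units earlier. Letting $t\to\infty$ gives $d\limsup\bar v_c\le\limsup\Gamma_c\le N$. $\blacksquare$

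## Appendix C. Proof of Lemma 12

**Coordinates.** Put $m=|A^1|+|A^2|$. Write $\pi^i=(1-|z^i|)\pi_0^i+z^i$, where $|\cdot|$ is the $\ell_1$ norm and $z=(z^1,z^2)$ starts at $0$. An update by player $i$ is

$$z^{-i}\mapsto(1-\eta)z^{-i}+\eta a^{-i}.$$

It preserves the set $Z=\{z\ge0:|z^1|,|z^2|\le1\}$. The action $a^{-i}$ depends only on $z^i$, which this update does not change. Let $K_c^i$ be the Markov kernel of the update, and let $K_c^0$ be the identity. The law of $z$ evolves by

$$\rho_{c+1}=\sum_{j=0}^2q_c^j\,\rho_cK_c^j,\qquad\rho_0=\delta_0.$$

**A reference measure.** Let $\nu=\delta_0+(L/\lambda)\mathrm{Leb}$ on $[0,\infty)$, and let $\mu$ be the restriction of $\nu^{\otimes m}$ to $Z$. For fixed $z^i$ and $\eta$, the update acts separately on each coordinate of $z^{-i}$:

- the map $x\mapsto(1-\eta)x$ sends $\nu$ to at most $(1-C\lambda)^{-1}\nu$;
- the map $x\mapsto(1-\eta)x+\eta$, used in one coordinate, sends $\nu$ to at most $(1-C\lambda)^{-1}\big(\delta_\eta+(L/\lambda)\mathrm{Leb}\big)$.

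Averaging $\delta_\eta$ over $\eta$ gives at most $(C/\lambda)\mathrm{Leb}$. Integrating over $z^i$ and using $C\lambda\le1/(2L)$, we obtain

$$\mu K_c^i\le(1-C\lambda)^{-m}(1+C/L)\,\mu\le e^{(m+C)/L}\mu.\tag{14}$$

In particular, every $\rho_c$ has a bounded density with respect to the finite measure $\mu$.

**Entropy.** Write $D(\rho\|\mu)=\int\log(d\rho/d\mu)\,d\rho$. By (14) and the data-processing inequality,

$$D(\rho_cK_c^i\|\mu)\le D(\rho_cK_c^i\|\mu K_c^i)+\frac{m+C}{L}\le D(\rho_c\|\mu)+\frac{m+C}{L}.$$

The information that the new beliefs carry about who updated is

$$I_c:=\sum_jq_c^jD(\rho_cK_c^j\|\rho_{c+1})=\sum_jq_c^jD(\rho_cK_c^j\|\mu)-D(\rho_{c+1}\|\mu).$$

Since $\mu(\{0\})=1$, we have $D(\rho_0\|\mu)=0$. Summing over rounds gives $\sum_cI_c\le m+C-D(\rho_{\rm end}\|\mu)$, where $\rho_{\rm end}$ is the final law.

Under $\rho_{\rm end}$, the mean of $|z|$ is at most $CL\lambda$. By Jensen's inequality,

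$$-D(\rho_{\rm end}\|\mu)\le\int\frac{|z|}{L\lambda}\,d\rho_{\rm end}+\log\int e^{-|z|/(L\lambda)}d\mu\le C+m\log(1+L^2).$$

Hence $\sum_cI_c\le\Lambda:=m+2C+m\log(1+L^2)$.

**Overshoots.** Apply the triangle inequality through $\rho_{c+1}$, then Pinsker's inequality, and then $q_c^i\le q_c^0$. This gives

$$q_c^i\|\rho_cK_c^i-\rho_c\|_1^2\le4q_c^i\big[D(\rho_cK_c^i\|\rho_{c+1})+D(\rho_c\|\rho_{c+1})\big]\le4I_c.$$

Let $h^i(z)$ be player $i$'s payoff at the profile played at $z$. Her own update leaves her opponent's action unchanged. By (9), it almost surely does not decrease $h^i$, and her overshoot is at most $C\lambda$ times the increase. By the Cauchy–Schwarz inequality, her expected total overshoot is at most

$$C\lambda\sum_cq_c^i\int h^i\,d(\rho_cK_c^i-\rho_c)\le BC\lambda\sum_cq_c^i\|\rho_cK_c^i-\rho_c\|_1\le2BC\lambda\sqrt{L\Lambda}.\qquad\blacksquare$$

## Appendix D. Proof of Lemma 13

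Fix $s$ and $i$, and set $o_c^i=0$ if visit $c$ never occurs. Let $\mathcal G_c$ be generated by all the randomness except the step-size draws of state $s$ with index at least $c$. Whether visit $c$ occurs, and the history up to that visit, are $\mathcal G_c$-measurable. Below, $C$ denotes constants that may change from line to line but do not depend on $L$ or $n$.

**Windows.** Fix an integer $L\ge4$. Partition the visit indices into consecutive deterministic windows $J_n=[c_n,c_{n+1})$ with

$$L/2\le\sum_{c\in J_n}(\theta_c^1+\theta_c^2)\le L.$$

Put $\lambda_n=\alpha_{c_n}^1/\theta_{c_n}^1$, $\ell_n=\sum_{J_n}\alpha_c^i$ and $O_n=\sum_{J_n}o_c^i$. By Assumption 6, $L\lambda_{n+1}^2\le C\sum_{J_n}(\alpha_c^1)^2/\theta_c^1$. Hence $\sum_n\lambda_n^2<\infty$, and $\ell_n\le CL\lambda_n\to0$.

By (9), $O_n$ is at most $C\lambda_n$ times the number of draws $\xi=1$ in the window. Therefore

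$$\mathbb E[O_n^2\mid\mathcal G_{c_n}]\le CL^2\lambda_n^2.\tag{15}$$

It follows that, almost surely, $O_n\to0$ and $\sum_n\big(O_n-\mathbb E[O_n\mid\mathcal G_{c_n}]\big)$ converges.

**Conditional means.** Over the windows with $\lambda_{n+1}<\lambda_n/2$, the sum of the $\lambda_n$ is finite by monotonicity. By (15), so is the sum of the conditional means of $O_n$.

In every other window, $\lambda_n/C\le\alpha_c^j/\theta_c^j\le C\lambda_n$ for both players $j$, and $\ell_n\ge L\lambda_n/C$. Let $E_n$ be the event that some index of the window has a draw $\zeta=1$, or has $\xi=1$ for both players. This event is independent of $\mathcal G_{c_n}$, and by Assumption 6(a),

$$\Pr(E_n)\le\sum_{c\in J_n}\big(\phi_c^1+\phi_c^2+\theta_c^1\theta_c^2\big)\to0.$$

Given $\mathcal G_{c_n}$, if visit $c_n$ occurs, run an auxiliary process through the window with the same draws. It freezes the $Q$-beliefs and cancels simultaneous updates. For large $n$, Lemma 12 applies to it with $\lambda=\lambda_n$ and $q_c^j=\theta_c^j(1-\theta_c^{-j})$.

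Outside $E_n$, the auxiliary process agrees with the true one at all visits that occur, so its total overshoot is at least $O_n$. On $E_n$, we use (15) and the Cauchy–Schwarz inequality. For large $n$, this gives

$$\mathbb E[O_n\mid\mathcal G_{c_n}]\le C\lambda_n\sqrt{L\log L}+CL\lambda_n\sqrt{\Pr(E_n)}\le C\sqrt{\frac{\log L}{L}}\;\ell_n.$$

**Negligibility.** Almost surely, we can now write $O_n=\delta_n\ell_n+b_n$, where $0\le\delta_n\le C\sqrt{(\log L)/L}$ and $\sum_nb_n$ converges. The sequence $o_c^i-\delta_n\alpha_c^i$, for $c\in J_n$, has a convergent series. Indeed, its partial sums converge along the ends of the windows, and they vary by at most $O_n+\delta_n\ell_n\to0$ within a window.

The nonnegative solution of $x_{c+1}=(1-\alpha_c^i)x_c+o_c^i$ with $x_0=0$ therefore satisfies $\limsup_cx_c\le C\sqrt{(\log L)/L}$. Letting $L\to\infty$ through the integers completes the proof. $\blacksquare$
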